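# On the almost-sure limit points of posterior distributions and Bayesian model evaluation statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior distributions need not converge, either when a misspecified model has several best-fitting parameters or when a nonparametric prior is inconsistent. We determine which measures can occur as their limit points. Consider IID data, any prior, and any model whose densities are positive and continuous in the parameter. We prove that, almost surely, every limit point of the posterior is carried by parameters whose log-densities lie in one affine plane. When no four log-densities are coplanar, every limit point is therefore a mixture of at most three point masses. There is no further universal restriction: in Freedman's model, a generic prior has every planar measure as a limit point. For a broad class of misspecified models, we find the exact limit set of the posterior and of power posteriors, for which the number three is replaced by an integer given by a series test on the temperatures. This yields the exact interval of almost-sure limit points of the deviance information criterion.

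## 1 Introduction

### 1.1 General introduction

Several Bayesian model evaluation statistics are integrals of the log-likelihood against a posterior measure. They include the deviance information criterion (DIC; Spiegelhalter et al., 2002), the Bayesian predictive information criterion (BPIC; Ando, 2007) and the widely applicable Bayesian information criterion (WBIC; Watanabe, 2013). Nguyen et al. (2025) derived their almost-sure limits under the assumption that the posterior converges almost surely, and verified this assumption for models with a unique best-fitting parameter. They asked what happens when the posterior approaches a set instead. This raises a more basic question: what can a posterior distribution do in the long run?

Two classical results bear on this question. Berk (1966) proved, under integrability conditions, that the posterior approaches the set of Kullback–Leibler minimisers, and observed that it may oscillate there forever. Freedman (1965) showed that, on a countable sample space, the posterior of a topologically generic prior wanders near every point mass. Diaconis and Freedman (1986) gave a natural example of oscillation between two wrong values.

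Later work describes what happens at a typical sample size. Yang and Zhu (2018) and Huggins and Miller (2023) showed that the posterior over finitely many equally wrong models is typically almost certain of one of them. Nagayasu and Watanabe (2020) obtained the asymptotics of the marginal likelihood when the optimal density is not unique. There are also pathwise results. Fudenberg et al. (2021) use oscillation between minimisers in the study of misspecified learning, and Jin (2026) applies the law of the iterated logarithm to marginal likelihoods of singular models. We are not aware of an earlier restriction on limit points that holds for all priors and all data distributions.

When the parameter space is finite, the posterior log-odds form a random walk. A three-way tie is a return of a planar walk, and a four-way tie is typically a return of a walk in three dimensions. By the theorems of Pólya (1921) and Chung and Fuchs (1951), the former can recur and the latter cannot. Recurrence plays a similar role for disordered mean-field Gibbs measures (Külske, 1997). In a general model, the log-odds of regions are nonlinear, prior-dependent functions of the sample, and the relevant events are too rare to be resolved by a central limit theorem. We show that Pólya's threshold nevertheless governs every continuous model, and that it gives the complete answer in the settings of Freedman and, under a linear independence condition, of Berk.

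### 1.2 Technical introduction

Let $(X_i)_{i\in\mathbb N}$ be IID copies of a random variable $X$ with values in a measurable space $\mathbb X$, and put $\mathfrak F_n=\sigma(X_1,\dots,X_n)$. Let $\mathbb T$ be a separable metric space, and give the set $\mathcal P(\mathbb T)$ of Borel probability measures the weak topology. The model is a family of densities $\mathrm p(\cdot\mid\theta)$, $\theta\in\mathbb T$, which need not contain the law of $X$. Write
$$
\ell(x,\theta)=\log \mathrm p(x\mid\theta),\qquad S_n(\theta)=\sum_{i=1}^n\ell(X_i,\theta).
$$
For a prior $\Pi\in\mathcal P(\mathbb T)$ and $\beta>0$, the power posterior is
$$
\Pi_n^\beta(\mathrm d\theta)\propto e^{\beta S_n(\theta)}\,\Pi(\mathrm d\theta),
$$
and $\Pi_n=\Pi_n^1$. The *limit set* of a sequence is the set of its subsequential limits.

Given $\theta_0,\dots,\theta_k\in\mathbb T$, define
$$
V(x)=\big(\ell(x,\theta_l)-\ell(x,\theta_0)\big)_{l=1}^k\in\mathbb R^k. \tag{1}
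$$
We call these points *$\ell$-independent* if there is no $u\neq0$ with $u^\top V(X)=0$ almost surely (a.s.). We call them *non-degenerate* if there is no $u\ne0$ for which $u^\top V(X)$ is a.s. constant.

The *rank* of $\mu\in\mathcal P(\mathbb T)$ is the supremum of those $k$ for which the support of $\mu$ contains $k+1$ $\ell$-independent points. Rank zero means that all points of the support give the same likelihood. Rank at most two means that there are functions $g,T_1,T_2$ such that
$$
\ell(X,\theta)=g(X)+a_1(\theta)T_1(X)+a_2(\theta)T_2(X)\quad\text{a.s.}
$$
for each $\theta$ in the support. Such measures will be called *planar*.

Section 2 states the results, Section 3 gives examples, and Section 4 discusses their scope. Proofs are in Appendix A, and the calculations for the examples are in Appendix B.

## 2 Main results

### 2.1 Limit points of $\Pi_n$

Our first theorem needs only the first assumption of Nguyen et al. (2025), together with the existence of the posterior.

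**A1** The function $\mathrm p(x\mid\theta)$ is positive, measurable in $x$ and continuous in $\theta$. The normalising constant of each $\Pi_n$ is a.s. finite.

**Theorem 1.** *Assume A1.*

*(i) Almost surely, every limit point of $(\Pi_n)$ is planar.*

*(ii) Let $\theta_0,\dots,\theta_k$ be $\ell$-independent, with $k\ge1$. They have open neighbourhoods $\mathbb U_0,\dots,\mathbb U_k$ such that, for each $\epsilon\in(0,1)$,*
$$
\sum_{n\le N}\mathrm P\Big\{\min_l\Pi_n(\mathbb U_l)\ge\epsilon\max_l\Pi_n(\mathbb U_l)>0\Big\}\le C\sum_{n\le N}n^{-k/2}\quad\text{for all }N.
$$
*Neither the neighbourhoods nor the constant $C$ depend on the prior.*

*(iii) Almost surely, there is a set of sample sizes of density one along which every limit point has rank zero.*

If every four distinct parameters are $\ell$-independent, then (i) says that each limit point is carried by at most three points. By (ii), the expected numbers of two-way, three-way and four-way ties up to time $N$ are $O(\sqrt N)$, $O(\log N)$ and $O(1)$. By (iii), if the posterior converges a.s., as in Assumption A6 of Nguyen et al. (2025), then its limit has rank zero.

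The theorem involves no compactness, moments, identifiability or prior mass condition. It follows from an anti-concentration inequality that is uniform over priors and temperatures.

**Proposition 1.** *Assume A1, and let $\theta_0,\dots,\theta_k$ be non-degenerate, with $k\ge1$. There are open neighbourhoods $\mathbb U_l$ of $\theta_l$ and a constant $C$ with the following property. For all $n\ge1$, $r\ge1$, $\beta>0$ and all $\sigma$-finite measures $\nu_l$ on $\mathbb U_l$, the variables*
$$
\Phi_l=\frac1\beta\log\int_{\mathbb U_l}e^{\beta S_n}\,\mathrm d\nu_l
$$
*satisfy*
$$
\mathrm P\Big\{\text{all }\Phi_l\text{ are finite and }\max_l|\Phi_l-\Phi_0|\le r\Big\}\le C\Big(\frac r{\sqrt n}\Big)^k .
$$

### 2.2 A converse

Take $\mathbb X=\mathbb N$, and let $\mathbb T$ be the set of strictly positive probability mass functions, with the topology of pointwise convergence and $\mathrm p(x\mid\theta)=\theta(x)$. Both $\mathbb T$ and $\mathcal P(\mathbb T)$ are Polish. A set is *residual* if it contains a countable intersection of dense open sets.

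**Theorem 2.** *Let the law of $X$ be any element of $\mathbb T$. For a residual set of priors, the limit set of $(\Pi_n)$ is a.s. exactly the set of all planar measures.*

Thus Theorem 1(i) cannot be improved, even for a well-specified model. Theorem 2 also completes the result of Freedman (1965), which concerns the point masses, by identifying the whole limit set.

### 2.3 Limit points of $\Pi_n^{\beta_n}$ under misspecification

We now turn to Berk's setting, with $\mathbb T$ compact. Write $\|\cdot\|_{\mathbb T}$ for the supremum norm on $C(\mathbb T)$, and put
$$
L(\theta)=-\mathrm E\,\ell(X,\theta),\qquad L_0=\min L,\qquad K=L-L_0,\qquad \mathbb T_0=\{K=0\}.
$$
Let $s_n=\sqrt n\,\beta_n$ and $Z_{\mathbb U}(t)=\int_{\mathbb U}e^{-tK}\,\mathrm d\Pi$. We use the following assumptions.

**B1** The space $\mathbb T$ is compact, $\mathrm E\|\ell(X,\cdot)\|_{\mathbb T}^2<\infty$, and $G_n=n^{-1/2}(S_n+nL)$ converges in law in $C(\mathbb T)$ to a centred Gaussian process $G$.

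**B2** Either $\beta_n=1$ for all $n$, or $1\ge\beta_n\downarrow0$ and $s_n\uparrow\infty$.

**B3** For every open set $\mathbb U$ that meets $\mathbb T_0$,
$$
\log\frac{Z_{\mathbb T}(n\beta_n/2)}{Z_{\mathbb U}(n\beta_n)}=o(s_n).
$$

**B4** No nonzero finite signed measure $\nu$ on $\mathbb T_0$ of total mass zero satisfies $\int\ell(X,\theta)\,\nu(\mathrm d\theta)=0$ a.s.

**B5** For two or three distinct points of $\mathbb T_0$, with $V$ as in (1), there is no $u\ne0$ such that $u^\top V(X)$ is a.s. an integer.

Finitely many terms of $(\beta_n)$ may be changed freely. Suppose that $\mathbb T\subset\mathbb R^p$ is compact and convex, and that $\ell$ is square-integrable and Lipschitz in $\theta$ with a square-integrable constant. Then B1 holds (van der Vaart, 1998, Example 19.7). If the prior density is also bounded below, then $Z_{\mathbb U}(t)\ge ct^{-p}$ for $t\ge1$. Hence B3 holds whenever $s_n/\log n\to\infty$, which covers $\beta_n=1$ and the WBIC choice $\beta_n=1/\log n$. If $Z_{\mathbb U}(t)\asymp t^{-\lambda}$ with an exponent that does not depend on $\mathbb U$, then B3 holds for every sequence allowed by B2.

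When $\mathbb T_0$ is finite, B4 says that its points are $\ell$-independent. The non-lattice condition B5 follows from B4 if $X$ is Euclidean with connected support and $\ell$ is continuous in $x$. Indeed, an integer-valued $u^\top V(X)$ is then constant, and it has mean zero.

Define
$$
k_*=\sup\Big\{k\in\mathbb N:\ \sum_{n}\frac{1}{n\,s_n^{\,k-2}}=\infty\Big\}\in\{2,3,\dots,\infty\}. \tag{2}
$$

**Theorem 3.** *Assume A1 and B1–B3.*

*(i) Almost surely, every limit point of $(\Pi_n^{\beta_n})$ is carried by $\mathbb T_0$ and has rank at most $k_*$.*

*(ii) Assume also B4, and assume B5 if $\beta_n=1$. Almost surely, the limit set is exactly the set of probability measures carried by at most $k_*+1$ points of $\mathbb T_0$. If $k_*=\infty$, it is all of $\mathcal P(\mathbb T_0)$.*

For $\beta_n=1$, $\beta_n=1/\log n$, or $\beta_n=n^{-a}$ with $0<a<1/2$, we have $k_*=2$. Every mixture of three optimal parameters is then approached infinitely often, and nothing else is. For $\beta_n=(\log n)^a/\sqrt n$ with $a>0$, the number three becomes $3+\lfloor1/a\rfloor$. The series in (2) is the one in the rate-of-escape test of Dvoretzky and Erdős (1951).

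### 2.4 Limits of the BPIC, WBIC and DIC

Let $\mathbb T\subset\mathbb R^p$ be compact and convex, and let $\bar\theta_n$ be the mean of $\Pi_n$. In the scaling of Nguyen et al. (2025),
$$
\mathrm{DIC}_n=-\frac4n\int S_n\,\mathrm d\Pi_n+\frac2nS_n(\bar\theta_n),
$$
$$
\mathrm{BPIC}_n=-\frac2n\int S_n\,\mathrm d\Pi_n+\frac{2p}n,\qquad
\mathrm{WBIC}_n=-\frac2n\int S_n\,\mathrm d\Pi_n^{1/\log n}.
$$
Let $\operatorname{co}_3\mathbb T_0$ be the set of convex combinations of at most three points of $\mathbb T_0$.

**Corollary 1.** *Assume A1, that $\mathrm E\|\ell(X,\cdot)\|_{\mathbb T}<\infty$, and that $\Pi$ has full support.*

*(i) Both $\mathrm{BPIC}_n$ and $\mathrm{WBIC}_n$ converge a.s. to $2L_0$.*

*(ii) If every two distinct points of $\mathbb T_0$ are $\ell$-independent, then $\mathrm{DIC}_n\to2L_0$ in probability.*

*(iii) If B1–B5 hold with $\beta_n=1$, then the limit set of $(\mathrm{DIC}_n)$ is a.s. the interval*
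$$
\Big[\,2L_0-2\max_{\operatorname{co}_3\mathbb T_0}K,\ \ 2L_0\,\Big].
$$
*In particular, the DIC converges a.s. if and only if $\mathbb T_0$ is convex.*

Part (i) is a direct consequence of Berk's argument and is included for comparison. The DIC is known to be unreliable in mixtures and other singular models (Celeux et al., 2006; Watanabe, 2010; Xiao and Rabe-Hesketh, 2026). Parts (ii) and (iii) describe a different failure. It occurs with a one-to-one parametrisation, and it is invisible to convergence in probability.

## 3 Examples

### 3.1 The Cauchy model

Let $\mathrm p(x\mid\theta)\propto(1+\|x-\theta\|^2)^{-(p+1)/2}$ on $\mathbb R^p$, with the uniform prior on a closed ball. Suppose that $X$ has support $\mathbb R^p$ and that $\mathrm E\log^2(1+\|X\|)<\infty$. Then Theorem 3(ii) applies to the posterior and to the WBIC posterior, whatever the set $\mathbb T_0$ may be.

For instance, let $p=2$, and let $X$ be an equal mixture of standard normal clusters at the vertices of a sufficiently large regular $m$-gon. On a concentric ball containing the polygon, there are at least $m$ optimal parameters. Almost surely, the posterior is shared among any three of them, in nearly any prescribed proportions, infinitely often. No limit point gives mass to four of them.

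### 3.2 A curved normal model

Let $X\sim\mathrm N(0,\mathbf I_{p+1})$ with $p\ge3$, and let $\mathbb T$ be the probability simplex in $\mathbb R^p$, with the uniform prior. For a constant $c>1/2$, take the model $\mathrm N(m(\theta),\mathbf I_{p+1})$, where
$$
m(\theta)=\big(\theta,\ \sqrt c\,(2-\|\theta\|^2)\big).
$$
The optimal parameters are the $p$ vertices. Let $\mathrm{DIC}_n^0$ be the DIC of the model that contains only the true distribution. Then $\mathrm{DIC}_n-\mathrm{DIC}_n^0\to1+c$ in probability, whereas
$$
\liminf_{n\to\infty}\big(\mathrm{DIC}_n-\mathrm{DIC}_n^0\big)=\frac{15-7c}9\quad\text{a.s.} \tag{3}
$$
The DIC eventually selects the truth if $c<15/7$, and it prefers the wrong model infinitely often if $c>15/7$. The threshold does not depend on $p$, because only three vertices can be tied at once.

### 3.3 The spherical normal model

Let $X\sim\mathrm N(0,\mathbf I_p)$, and take the model $\mathrm N(\theta,\mathbf I_p)$ with the uniform prior on the unit sphere. The posterior density is proportional to $\exp(\theta^\top\sum_{i\le n}X_i)$. If $p=2$, recurrence makes the uniform law on the circle a limit point. This measure is planar and has no atoms. If $p\ge3$, transience leaves only point masses. Thus B4 cannot be omitted from Theorem 3(ii).

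## 4 Discussion

Posterior consistency depends on the prior, the model and the truth. Theorem 1 shows that the ways in which it can fail obey a restriction that depends on none of these, and Theorems 2 and 3 show that the restriction is exact.

The proof of Proposition 1 does not use the normalisation of $\mathrm p$, so Theorem 1 also covers Gibbs posteriors based on a continuous loss. The only properties of $\Phi_l$ that it uses are monotonicity in $S_n$ and equivariance under the addition of constants. It therefore applies equally to $\sup_{\mathbb U_l}S_n$. A likelihood region $\{S_n\ge\sup S_n-r\}$ can thus meet small neighbourhoods of four $\ell$-independent parameters only finitely often.

Some questions remain open. Rank does not distinguish parameters that define the same density, so our results do not describe how mass moves among them, which is the concern of singular learning theory. Without B4, Section 3.3 shows that the limit set depends on the convex geometry of the optimal log-densities, and we have only the upper bound of Theorem 3(i). We have not treated dependent data.

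# Appendix

## A Proofs and technical results

Besides the Hewitt–Savage zero–one law and Lévy's conditional Borel–Cantelli lemma, we use two standard facts.

**F1** (Chung and Fuchs, 1951; Durrett, 2019, Sec. 5.4.) A random walk in $\mathbb R$ or $\mathbb R^2$ with centred square-integrable steps a.s. visits each neighbourhood of the origin infinitely often. The closure of the union of the supports of its partial sums is a group.

**F2** (Ledoux and Talagrand, 1991.) Let $\mathbb T$ be compact. If $\mathrm E\|\ell(X,\cdot)\|_{\mathbb T}<\infty$, then $L$ is continuous and $\|S_n/n+L\|_{\mathbb T}\to0$ a.s. Under B1, $\|G_n\|_{\mathbb T}=O(\sqrt{\log\log n})$ a.s., and the support of the law of $G$ is a closed linear subspace of $C(\mathbb T)$.

The letters $c$ and $C$ denote positive constants that do not depend on $n$. We write $|\cdot|_1$ and $|\cdot|_\infty$ for the usual norms on $\mathbb R^k$.

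### A.1 Proof of Proposition 1

We extract $k$ independent binomial variables from the sample and show that they move the log-odds in $k$ independent directions. Extracting Bernoulli components is classical for concentration functions of sums (see Esseen, 1968, for that theory). Aizenman et al. (2009) used it for scalar monotone functions of independent variables.

*Step 1: the neighbourhoods.* By non-degeneracy, the support of $V(X)$ contains affinely independent points $v_0,\dots,v_k$. Let $M$ be the matrix with columns $v_j-v_0$, $1\le j\le k$. Choose $\kappa>0$ with $|Mt|_\infty\ge\kappa|t|_1$ for all $t$, and put $\eta=\kappa/12$. For open balls $\mathbb U_l$ about $\theta_l$, define
$$
\mathbb A_j=\Big\{x:\ |V(x)-v_j|_\infty\le\eta,\ \ \max_l\sup_{\theta\in\mathbb U_l}|\ell(x,\theta)-\ell(x,\theta_l)|\le\eta\Big\},\qquad 0\le j\le k.
$$
These sets are measurable by separability. As the radii decrease to zero, continuity shows that $\mathbb A_j$ increases to $\{|V-v_j|_\infty\le\eta\}$, which has positive probability. Fix the radii so that every $\mathbb A_j$ has positive probability.

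*Step 2: a representation of the sample.* Let $Q_j$ be the law of $X$ given $X\in\mathbb A_j$, and put $\alpha=\min_j\mathrm P(X\in\mathbb A_j)/(2k)$. The law of $X$ can be written as
$$
\alpha\sum_{j=1}^k\frac{Q_0+Q_j}2+(1-k\alpha)Q'
$$
for a probability measure $Q'$.

Label the $n$ observations independently, giving each label $j\in\{1,\dots,k\}$ probability $\alpha$ and leaving the rest unlabelled. Let $N_j$ be the number with label $j$. Draw each unlabelled observation from $Q'$. For each observation with label $j$, draw a pair from $Q_0\otimes Q_j$. We call all of this information the *environment*.

For $t\in\prod_j\{0,\dots,N_j\}$, form a sample as follows. Among the pairs with label $j$, take the second member of the first $t_j$ pairs and the first member of the others. Given the environment, let $\xi_j\sim\operatorname{Bin}(N_j,1/2)$ be independent. The sample formed with $t=\xi$ has, up to order, the law of $(X_1,\dots,X_n)$. Its order does not affect $S_n$.

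*Step 3: dependence on $t$.* Fix the environment, and let $D(t)=(\Phi_l-\Phi_0)_{l=1}^k$ for the sample indexed by $t$. Increasing $t_j$ by one replaces some $x\in\mathbb A_0$ by some $x'\in\mathbb A_j$. On $\mathbb U_l$, this changes $S_n$ by $\ell(x',\theta_l)-\ell(x,\theta_l)$ with a uniform error of at most $2\eta$. It therefore changes $\Phi_l$ by the same amount, with the same error bound. In particular, the $\Phi_l$ are all finite either for every $t$ or for none.

In the finite case, $D$ changes by $v_j-v_0$ with an error of at most $6\eta=\kappa/2$. Summing along a shortest lattice path gives
$$
|D(t)-D(t')-M(t-t')|_\infty\le\frac\kappa2|t-t'|_1. \tag{4}
$$
Hence $|D(t)-D(t')|_\infty\ge\kappa|t-t'|_1/2$, and at most $(1+4r/\kappa)^k$ values of $t$ satisfy $|D(t)|_\infty\le r$.

Outside an event of probability at most $ke^{-\alpha n/8}$, every $N_j$ is at least $\alpha n/2$. In that case each value of $\xi$ has conditional probability at most $(\alpha n/2)^{-k/2}$. The probability in the proposition is thus at most
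$$
(1+4r/\kappa)^k(\alpha n/2)^{-k/2}+ke^{-\alpha n/8}\le C(r/\sqrt n)^k. \qquad\blacksquare
$$

### A.2 Proof of Theorem 1

(ii) Adjoin a blank observation $*$ to $\mathbb X$, with $\ell(*,\theta)=0$. Consider the IID sequence that, at each step, is blank with probability $1/2$ and otherwise takes the next unused $X_i$. Since $V(*)=0$, points that are $\ell$-independent for $X$ are non-degenerate for the new sequence. The proof of Proposition 1 applies, because it does not use normalisation.

Let $q_n$ be the $n$th probability in the statement, and let $J_m\sim\operatorname{Bin}(m,1/2)$ count the non-blank terms among the first $m$. The posterior after $m$ terms is $\Pi_{J_m}$, and $J_m$ is independent of $(X_i)$. Proposition 1, with $\beta=1$, $\nu_l=\Pi|_{\mathbb U_l}$ and $r=1+\log(1/\epsilon)$, gives $\mathrm E\,q_{J_m}\le Cm^{-k/2}$.

On the event $\{J_{4N}\ge N\}$, which has probability at least $1/2$, the sequence $(J_m)_{m\le4N}$ visits each of $1,\dots,N$. Therefore
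$$
\frac12\sum_{n\le N}q_n\le\sum_{m\le4N}\mathrm E\,q_{J_m}\le C\sum_{n\le N}n^{-k/2}.
$$

(i) Since $\mathbb T^4$ is separable and metrisable, the $\ell$-independent quadruples are covered by countably many of the products $\mathbb U_0\times\dots\times\mathbb U_3$ supplied by (ii). As $\sum n^{-3/2}<\infty$, the Borel–Cantelli lemma shows that a.s. $\min_l\Pi_n(\mathbb U_l)\to0$ for all of these products.

Suppose that a subsequence converges to a non-planar measure $\mu$. One of the products then has $\mu(\mathbb U_l)>0$ for every $l$. By the portmanteau theorem, $\min_l\Pi_n(\mathbb U_l)$ stays away from zero along the subsequence, which is a contradiction.

(iii) Cover the $\ell$-independent pairs in the same way. For each product and each rational $\epsilon\in(0,1)$, consider the set of $n$ with $\min_l\Pi_n(\mathbb U_l)\ge\epsilon$. By (ii) and partial summation, the sum of $1/n$ over this set is a.s. finite.

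Enumerate these sets, and delete finitely many elements from the $j$th so that its sum is at most $2^{-j}$. The union of what remains has a finite sum of reciprocals, and hence has density zero. Along its complement, the argument for (i) excludes limit points of positive rank. $\blacksquare$

### A.3 Proof of Theorem 2

We follow the category method of Freedman (1965). The new step is a perturbation that keeps the log-densities coplanar while making their expectations equal. Write $P$ for the mass function of $X$.

**Lemma 1.** *Let $\mathcal O\subset\mathcal P(\mathbb T)$ be an open set containing a planar measure. The priors for which a.s. $\Pi_n\in\mathcal O$ infinitely often are dense.*

*Proof.* The set $\mathcal O$ contains a finitely supported planar measure $\sum_{l=1}^mw_l\delta_{\theta_l}$, with distinct atoms and positive weights. Adding a small second atom if necessary, we may take $m\ge2$. Put $g=m^{-1}\sum_l\log\theta_l$. Then
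$$
\log\theta_l=g+a_l^\top T
$$
for some $a_l\in\mathbb R^2$ and $T:\mathbb N\to\mathbb R^2$. By the strict inequality between arithmetic and geometric means, $\sum_xe^{g(x)}<1$.

For $J\in\mathbb N$, let $T_J=T$ on $\{1,\dots,J\}$ and $T_J=0$ beyond $J+1$. Choose $T_J(J+1)$ so that $\mathrm E\,T_J(X)=0$. Let $g_J=g$ on $\{1,\dots,J\}$ and $g_J(x)=\log\{\epsilon_JP(x)\}$ for $x>J$. Here $\epsilon_J>0$ is so small that the terms with $x>J$ contribute at most $1/J$ to
$$
\psi_{l,J}(u)=\sum_x\exp\{g_J(x)+u\,a_l^\top T_J(x)\}
$$
for every $l$ and every $u\in[0,2]$.

These functions are continuous and convex. As $J\to\infty$, we have $\psi_{l,J}(0)\to\sum_xe^{g(x)}<1$ and $\psi_{l,J}(1)\to1$. For each $\delta\in(0,1)$, convexity therefore gives $\psi_{l,J}(1-\delta)<1<\psi_{l,J}(1+\delta)$ for large $J$. So there are $u_{l,J}\to1$ with $\psi_{l,J}(u_{l,J})=1$. The functions
$$
\theta_{l,J}=\exp(g_J+u_{l,J}\,a_l^\top T_J)
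$$
belong to $\mathbb T$ and converge to $\theta_l$. Hence $\mu_J=\sum_lw_l\delta_{\theta_{l,J}}$ lies in $\mathcal O$ for large $J$.

It suffices to approximate a finitely supported prior $\sum_jw_j'\delta_{\tau_j}$. Let $\tau_{j,J}\in\mathbb T$ agree with $\tau_j$ on $\{1,\dots,J\}$ and be proportional to $P$ beyond $J+1$. Make $\tau_{j,J}(J+1)$ so small that the bounded variable $\log\tau_{j,J}(X)-g_J(X)$ has negative mean. The priors
$$
(1-J^{-1})\sum_jw_j'\delta_{\tau_{j,J}}+J^{-1}\mu_J
$$
converge to the given prior.

Fix a large $J$, and divide the likelihood by $\exp\sum_{i\le n}g_J(X_i)$. The unnormalised posterior weight of each $\tau_{j,J}$ tends to zero a.s., by the strong law. The weight of $\theta_{l,J}$ is
$$
J^{-1}w_l\exp\Big\{u_{l,J}\,a_l^\top\sum_{i\le n}T_J(X_i)\Big\}.
$$
By F1, the sum in the exponent a.s. tends to zero along a subsequence. Along that subsequence, $\Pi_n\to\mu_J$. $\blacksquare$

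For fixed data, $\Pi\mapsto\Pi_n$ is continuous, because the likelihood is bounded, positive and continuous. By Fatou's lemma, the set
$$
\big\{\Pi:\ \mathrm P(\Pi_n\in\mathcal O\text{ for some }n\ge N)>1-1/N\big\}
$$
is open, and by Lemma 1 it is dense. Intersect these sets over $N\in\mathbb N$ and over those members $\mathcal O$ of a countable base that contain a planar measure. For a prior in the intersection, a.s. every planar measure is a limit point. Theorem 1(i) gives the reverse inclusion. $\blacksquare$

### A.4 Proof of Theorem 3(i)

The first lemma is Berk's argument, applied to power posteriors.

**Lemma 2.** *Assume A1, that $\mathbb T$ is compact, that $\mathrm E\|\ell(X,\cdot)\|_{\mathbb T}<\infty$, and that $\Pi(K<\epsilon)>0$ for all $\epsilon>0$. If $n\beta_n\to\infty$, then a.s. $\Pi_n^{\beta_n}(K\ge\epsilon)\to0$ for all $\epsilon>0$.*

*Proof.* By F2, eventually $\|S_n/n+L\|_{\mathbb T}\le\epsilon/8$. The posterior mass in question is then at most $e^{-n\beta_n\epsilon/4}/\Pi(K<\epsilon/2)$. $\blacksquare$

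Thus all limit points are carried by $\mathbb T_0$. Suppose that $k_*<\infty$, put $k=k_*+1\ge3$, and let $\theta_0,\dots,\theta_k\in\mathbb T_0$ be $\ell$-independent. They are non-degenerate, because $\mathrm E\,V(X)=0$. With $\mathbb U_l$ from Proposition 1, define
$$
H_n(\epsilon)=\Big\{\min_l\Pi_n^{\beta_n}(\mathbb U_l)\ge\epsilon\Big\}.
$$
Taking $r=\{1+\log(1/\epsilon)\}/\beta_n$ in that proposition gives
$$
\mathrm P\{H_n(\epsilon)\}\le C_\epsilon s_n^{-k}. \tag{5}
$$
By the covering argument of Section A.2, it suffices to show that a.s. $H_n(\epsilon)$ occurs only finitely often. We do so by showing that a tie tends to persist for $\beta_n^{-2}$ steps.

Since $s_n$ increases and $\sum n^{-1}s_n^{2-k}<\infty$, we have $s_n^{k-2}\ge c\log n$. By F2, a.s. $\|G_n\|_{\mathbb T}\le s_n$ for all large $n$. Write
$$
\Pi_n^{\beta_n}(\mathrm d\theta)\propto\exp\{s_nG_n(\theta)-n\beta_nK(\theta)\}\,\Pi(\mathrm d\theta). \tag{6}
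$$
On $\{\|G_n\|_{\mathbb T}\le s_n\}$, B3 gives, for large $n$,
$$
\Pi_n^{\beta_n}(K>6\beta_n)\le e^{2s_n^2}e^{-3s_n^2}\,\frac{Z_{\mathbb T}(n\beta_n/2)}{Z_{\mathbb T}(n\beta_n)}\le\frac\epsilon2. \tag{7}
$$

Let $n<m\le n+\beta_n^{-2}$. Then
$$
s_mG_m-s_nG_n=\beta_m\sqrt{m-n}\,G'-(\beta_n-\beta_m)\sqrt n\,G_n,
$$
where $G'$ is independent of $\mathfrak F_n$ and distributed as $G_{m-n}$. By B2,
$$
0\le\beta_n-\beta_m\le\beta_n\frac{m-n}n\le\frac1{n\beta_n},\qquad 0\le m\beta_m-n\beta_n\le\frac1{\beta_n}.
$$
By B1, there is $R$ such that $\mathrm P(\|G_j\|_{\mathbb T}\le R)\ge1/2$ for all $j$. Suppose that $\|G'\|_{\mathbb T}\le R$ and $\|G_n\|_{\mathbb T}\le s_n$. In passing from $n$ to $m$, the exponent in (6) then increases by at most $R+1$ everywhere, and decreases by at most $R+7$ on $\{K\le6\beta_n\}$. Put $\epsilon'=\epsilon e^{-2R-8}/2$. Using (7), we obtain
$$
\mathrm P\{H_m(\epsilon')\mid\mathfrak F_n\}\ge\tfrac12\quad\text{on }H_n(\epsilon)\cap\{\|G_n\|_{\mathbb T}\le s_n\}.
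$$

Let $\tau$ be the first $n\ge N$ at which this last event occurs, and put $q=\lfloor\beta_N^{-2}\rfloor$. For large $N$, we have $\beta_N^{-2}/2\le q\le N$. Conditioning on the value of $\tau$ and using (5),
$$
\frac q2\,\mathrm P(\tau<2N)\le\sum_{N<m\le3N}\mathrm P\{H_m(\epsilon')\}\le CNs_N^{-k}.
$$
Hence $\mathrm P(\tau<2N)\le Cs_N^{2-k}$. This is summable over $N=2^j$, by (2) and Cauchy condensation. The Borel–Cantelli lemma completes the proof. $\blacksquare$

### A.5 Proof of Theorem 3(ii)

By B4, distinct points of $\mathbb T_0$ are non-degenerate, so part (i) gives one inclusion. For the other, fix distinct $\theta_0,\dots,\theta_k\in\mathbb T_0$. Let $\mathbb V_l$ be the open ball of radius $\gamma$ about $\theta_l$, and put
$$
\Lambda_n=\Big(\log\frac{\Pi_n^{\beta_n}(\mathbb V_l)}{\Pi_n^{\beta_n}(\mathbb V_0)}\Big)_{l=1}^k .
$$
The next lemma shows that the order in Proposition 1 is attained.

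**Lemma 3.** *There is $r_0<\infty$ with the following property. For all sufficiently small $\gamma>0$, all $\epsilon>0$ and all $y\in\mathbb R^k$, there is $c>0$ such that the events*
$$
E_n=\Big\{|\Lambda_n-y|_\infty\le\epsilon+r_0\beta_n,\quad\Pi_n^{\beta_n}\Big(\bigcup_l\mathbb V_l\Big)\ge1-\epsilon\Big\}
$$
*satisfy $\mathrm P(E_n)\ge c\,s_n^{-k}$ for all large $n$. When $k=0$, the condition on $\Lambda_n$ is omitted.*

*Proof.* For $k\ge1$, use the construction of Section A.1, after intersecting each $\mathbb A_j$ with $\{\|\ell(x,\cdot)\|_{\mathbb T}\le b\}$. Here $b$ is large enough that these sets retain positive probability. Put $\rho=\max_j|v_j-v_0|_\infty$ and $r_0=k\rho$. Take $\gamma$ so small that the $\mathbb V_l$ are disjoint and $\mathbb V_l\subset\mathbb U_l$. With $\beta=\beta_n$ and $\nu_l=\Pi|_{\mathbb V_l}$, we have $\Lambda_n=\beta_nD$.

Choose $\delta>0$ so small that $\delta'=\delta(1+22b/\kappa)$ satisfies
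$$
2(\delta+\delta')<\gamma,\qquad 11\delta/\kappa\le1. \tag{8}
$$
When $k=0$, simply take $\delta'=\delta<\gamma/4$.

*Step 1: an approximate tie.* The restrictions to $\mathbb T_0$ of the constants and of the support of $G$ span a dense subspace of $C(\mathbb T_0)$. Indeed, a signed measure $\nu$ annihilating them has total mass zero and satisfies
$$
\operatorname{Var}\int\ell(X,\cdot)\,\mathrm d\nu=\operatorname{Var}\int G\,\mathrm d\nu=0.
$$
The first integral also has mean zero, so $\nu=0$ by B4.

Let $h(\theta)$ be minus the distance from $\theta$ to $\{\theta_0,\dots,\theta_k\}$. There are $f$ in the support of $G$ and a constant $a$ with $|f-a-h|<\delta$ on $\mathbb T_0$, and hence on an open set $\mathbb O\supset\mathbb T_0$.

Let $\Pi_n^*$ be the probability measure proportional to $e^{-n\beta_nK}\Pi$. By B3, $\log\Pi_n^*(\mathbb U)=o(s_n)$ for every neighbourhood $\mathbb U$ of a point $\theta_l$. Since $K$ is bounded away from zero outside $\mathbb O$, B3 also gives $\Pi_n^*(\mathbb O^{\mathrm c})\le e^{-c\sqrt n\,s_n}$ for large $n$. Consequently, for fixed $d>0$ and uniformly over $\|g-f\|_{\mathbb T}\le d$,
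$$
\begin{aligned}
\Big|\frac1{s_n}\log\int_{\mathbb V_l}e^{s_n(g-a)}\,\mathrm d\Pi_n^*\Big|&\le\delta+d+o(1),\\
\frac1{s_n}\log\int_{(\bigcup_l\mathbb V_l)^{\mathrm c}}e^{s_n(g-a)}\,\mathrm d\Pi_n^*&\le-\gamma+\delta+d+o(1).
\end{aligned}
$$
By (6) and (8), two conclusions follow for large $n$:

- (a) If $\|G_n-f\|_{\mathbb T}\le\delta$, then $|\Lambda_n-y|_\infty\le5\delta s_n$.
- (b) If $\|G_n-f\|_{\mathbb T}\le\delta'$, then $\Pi_n^{\beta_n}(\bigcup_l\mathbb V_l)\ge1-\epsilon$.

By B1, $\liminf_n\mathrm P(\|G_n-f\|_{\mathbb T}<\delta)>0$. This proves the lemma when $k=0$.

*Step 2: refining the tie.* Let $k\ge1$. Call an environment *good* if every $N_j\ge\alpha n/2$ and there is an index $t^0$ such that $|t_j^0-N_j/2|\le A\sqrt n$ for all $j$ and the sample indexed by $t^0$ satisfies $\|G_n-f\|_{\mathbb T}<\delta$. Take $t^0=\xi$ and apply Chebyshev's inequality. For a sufficiently large constant $A$, this shows that the probability of a good environment stays away from zero.

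Fix a good environment, and put $\widetilde D(t)=M^{-1}\{D(t)-y/\beta_n\}$. By (a) and (4),
$$
|\widetilde D(t^0)|_1\le\frac{5\delta\sqrt n}\kappa,\qquad
|\widetilde D(t)-\widetilde D(t')-(t-t')|_1\le\frac12|t-t'|_1.
$$
If $|\widetilde D_j(t)|\ge1$, move $t_j$ by one unit against the sign of $\widetilde D_j(t)$. This lowers $|\widetilde D|_1$ by at least $1/2$. Starting from $t^0$, we reach a point $t^*$ with $|\widetilde D(t^*)|_1\le k$ in at most $10\delta\sqrt n/\kappa$ steps. For large $n$, the path stays in the index set, since $t^0$ is at a distance of order $n$ from its boundary.

Consider the lattice points $t$ with $|t-t^*|_1\le2\epsilon/(3\rho\beta_n)$. There are at least $c\beta_n^{-k}$ of them, and each satisfies
$$
|\Lambda_n-y|_\infty\le\beta_n\rho\,|\widetilde D(t)|_1\le r_0\beta_n+\epsilon.
$$
Since $1/\beta_n=o(\sqrt n)$, each is within $11\delta\sqrt n/\kappa$ steps of $t^0$. One step changes $G_n$ by at most $2b/\sqrt n$, so (b) applies. Thus $E_n$ holds at all of these points.

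By (8), they also satisfy $|t_j-N_j/2|\le(A+1)\sqrt n$. The de Moivre–Laplace theorem shows that $\xi$ takes each of these values with conditional probability at least $cn^{-k/2}$. Therefore $\mathrm P(E_n)\ge c\beta_n^{-k}n^{-k/2}=cs_n^{-k}$. $\blacksquare$

**Lemma 4.** *If $k\le k_*$, then a.s. $E_n$ occurs infinitely often.*

*Proof.* The event that $E_n$ occurs infinitely often is invariant under finite permutations of the data. By the Hewitt–Savage law, it suffices to show that it has positive probability. For $k=0$, this is immediate from Lemma 3.

For $k\ge1$, we use the second moment method, as in Kochen and Stone (1964). Let $m>n\ge0$, and put $y_0=0$. Conditionally on $\mathfrak F_n$, apply Proposition 1 to the next $m-n$ observations, with $\beta=\beta_m$ and $\nu_l=e^{\beta_mS_n-y_l}\Pi|_{\mathbb V_l}$. Uniformity in the $\nu_l$ gives
$$
\mathrm P(E_m\mid\mathfrak F_n)\le C\min\big\{1,(\beta_m\sqrt{m-n})^{-k}\big\}. \tag{9}
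$$
Put
$$
W_N=\sum_{n\le N}\beta_n^2\mathbf 1_{E_n},\qquad a_N=\sum_{n\le N}\beta_n^2s_n^{-k}.
$$
By (2), $a_N\to\infty$. By Lemma 3 and (9), $\mathrm EW_N\asymp a_N$ for large $N$.

For $n\le m\le2n$, B2 gives $\beta_n/\sqrt2\le\beta_m\le\beta_n$. For $m>2n$, we have $m-n\ge m/2$. Hence, for $1\le n\le N$,
$$
\sum_{m=n}^N\beta_m^2\,\mathrm P(E_m\mid\mathfrak F_n)\le1+C\sum_{j\le n}\beta_n^2\min\{1,(\beta_n\sqrt j)^{-k}\}+Ca_N.
$$
If $k\ge3$, the sum over $j$ is bounded. If $k\le2$, it is at most $\sum_{j\le n}\beta_j^{2-k}j^{-k/2}=a_n$. It follows that $\mathrm EW_N^2\le Ca_N^2$. The Paley–Zygmund inequality gives $\mathrm P(W_N\ge ca_N)\ge c$ for all large $N$. So $W_N\to\infty$ with positive probability. $\blacksquare$

We now finish the proof of the theorem. Applying the Hewitt–Savage law to a countable base of $\mathcal P(\mathbb T)$ shows that the limit set is a.s. equal to a deterministic closed set $\mathcal C$. Let $k\le k_*$ be finite.

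*The case $\beta_n\to0$.* Given positive weights $w_0,\dots,w_k$ summing to one, take $y_l=\log(w_l/w_0)$ and let $\epsilon,\gamma\downarrow0$ along a sequence. Lemma 4 gives $\sum_lw_l\delta_{\theta_l}\in\mathcal C$.

*The case $\beta_n=1$.* Here $k\le2$. Take $y=0$ and let $\epsilon,\gamma\downarrow0$. Since $r_0$ does not depend on $\epsilon$ or $\gamma$, compactness yields a member of $\mathcal C$ whose support is exactly $\{\theta_0,\dots,\theta_k\}$. This suffices if $k=0$. Otherwise, let $Y\subset\mathbb R^k$ be the nonempty closed set of log-odds vectors of such members.

Let $\varphi$ be in the support of the law of $\ell(X,\cdot)$ in $C(\mathbb T)$, and let $\mu^\varphi$ be the probability measure proportional to $e^\varphi\mu$. If $\mu\in\mathcal C$, then $\mu^\varphi\in\mathcal C$. Indeed, the map $(\mu,\varphi)\mapsto\mu^\varphi$ is continuous. Whenever $\Pi_n$ is sufficiently near $\mu$, the conditional probability that $\Pi_{n+1}$ lies in a given neighbourhood of $\mu^\varphi$ is therefore bounded below, and Lévy's Borel–Cantelli lemma applies.

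It follows that $Y+V(X)\subset Y$ a.s. The vector $V(X)$ is centred and square-integrable. By F1, $Y$ is invariant under a closed subgroup of $\mathbb R^k$ that a.s. contains $V(X)$. Every proper closed subgroup lies in a set $\{z:u^\top z\in\mathbb Z\}$ with $u\neq0$, which B5 excludes. Hence $Y=\mathbb R^k$.

In both cases, $\mathcal C$ contains every probability measure with at most $k_*+1$ atoms in $\mathbb T_0$ and finite support. If $k_*=\infty$, these measures are dense in $\mathcal P(\mathbb T_0)$. $\blacksquare$

### A.6 Proof of Corollary 1

By F2, we may replace $S_n/n$ by $-L$ in each criterion, with an error that tends to zero a.s. Lemma 2 then gives (i), as well as
$$
\mathrm{DIC}_n=2L_0-2K(\bar\theta_n)+o(1)\quad\text{a.s.} \tag{10}
$$

For (ii), fix $\epsilon>0$. The pairs in $\mathbb T_0^2$ at distance at least $\epsilon$ form a compact set, and each such pair is non-degenerate. Cover this set by finitely many products $\mathbb U_0\times\mathbb U_1$ from Proposition 1. The $\Pi_n\otimes\Pi_n$-mass of each product tends to zero in probability.

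These products, together with $\{\|\theta-\theta'\|<\epsilon\}$, cover a neighbourhood of $\mathbb T_0^2$, whose mass tends to one by Lemma 2. So the posterior variance tends to zero in probability. By uniform continuity of $K$, the difference $K(\bar\theta_n)-\int K\,\mathrm d\Pi_n$ tends to zero in probability. Lemma 2 and (10) give the claim.

For (iii), Theorem 3 and the compactness of $\mathcal P(\mathbb T)$ show that the limit set of $(\bar\theta_n)$ is a.s. $\operatorname{co}_3\mathbb T_0$. This set is compact and connected, so (10) gives the stated interval. The interval is a single point exactly when $\operatorname{co}_3\mathbb T_0=\mathbb T_0$, that is, when $\mathbb T_0$ is convex. $\blacksquare$

## B Technical results for examples

### B.1 The Cauchy model

The log-likelihood is square-integrable and has a bounded gradient in $\theta$. Thus B1 holds, and B3 holds for $\beta_n=1$ and $\beta_n=1/\log n$.

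Suppose that $\nu$ has total mass zero and that $\int\ell(X,\theta)\,\nu(\mathrm d\theta)=0$ a.s. By continuity, this identity holds at every $x\in\mathbb R^p$. Integrate it against $\nu(\mathrm dx)$, and use $\log(1+z)=\int_0^\infty s^{-1}e^{-s}(1-e^{-sz})\,\mathrm ds$, to get
$$
\int_0^\infty\frac{e^{-s}}s\iint e^{-s\|x-\theta\|^2}\,\nu(\mathrm dx)\,\nu(\mathrm d\theta)\,\mathrm ds=0.
$$
Gaussian kernels are strictly positive definite on finite signed measures, so $\nu=0$. This proves B4, and B5 follows by connectedness.

For the polygon of circumradius $R$, we have $L=3\log R+O(1)$ at the centre and $L=3(1-1/m)\log R+O(1)$ at a vertex. For large $R$, the centre is therefore not optimal. Since $\mathbb T_0$ is invariant under rotation by $2\pi/m$, it has at least $m$ points.

### B.2 The curved normal model

Put $u=1-\|\theta\|^2$. Then
$$
\|m(\theta)\|^2=1+c+(2c-1)u+cu^2,\qquad 2K(\theta)=(2c-1)u+cu^2.
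$$
Thus $\mathbb T_0$ is the set of vertices, and $2L_0$ exceeds the almost-sure limit of $\mathrm{DIC}_n^0$ by $1+c$.

The Lipschitz condition gives B1. Since $u$ is comparable to the distance from the nearest vertex, $Z_{\mathbb U}(t)\asymp t^{1-p}$ for every open $\mathbb U$ meeting $\mathbb T_0$, which gives B3. The log-likelihood differences between vertices are differences of independent standard normal coordinates, which gives B4 and B5.

On $\operatorname{co}_3\mathbb T_0$, the largest value of $u$ is $2/3$. By Corollary 1, the limit inferior in (3) is
$$
1+c-\tfrac23(2c-1)-\tfrac49c=\frac{15-7c}9 .
$$

## References

Aizenman, M., Germinet, F., Klein, A. and Warzel, S. (2009). On Bernoulli decompositions for random variables, concentration bounds, and spectral localization. *Probab. Theory Related Fields*, 143, 219–238.

Ando, T. (2007). Bayesian predictive information criterion for the evaluation of hierarchical Bayesian and empirical Bayes models. *Biometrika*, 94, 443–458.

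Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.*, 37, 51–58.

Celeux, G., Forbes, F., Robert, C. P. and Titterington, D. M. (2006). Deviance information criteria for missing data models. *Bayesian Anal.*, 1, 651–673.

Chung, K. L. and Fuchs, W. H. J. (1951). On the distribution of values of sums of random variables. *Mem. Amer. Math. Soc.*, 6.

Diaconis, P. and Freedman, D. (1986). On the consistency of Bayes estimates. *Ann. Statist.*, 14, 1–26.

Durrett, R. (2019). *Probability: Theory and Examples*, 5th ed. Cambridge University Press.

Dvoretzky, A. and Erdős, P. (1951). Some problems on random walk in space. *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 353–367.

Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 9, 290–308.

Freedman, D. A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Ann. Math. Statist.*, 36, 454–456.

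Fudenberg, D., Lanzani, G. and Strack, P. (2021). Limit points of endogenous misspecified learning. *Econometrica*, 89, 1065–1098.

Huggins, J. H. and Miller, J. W. (2023). Reproducible model selection using bagged posteriors. *Bayesian Anal.*, 18, 79–104.

Jin, D. J. (2026). Singular equilibrium and selection of narratives. arXiv:2610.11615.

Kochen, S. and Stone, C. (1964). A note on the Borel–Cantelli lemma. *Illinois J. Math.*, 8, 248–251.

Külske, C. (1997). Metastates in disordered mean-field models: random field and Hopfield models. *J. Stat. Phys.*, 88, 1257–1293.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Nagayasu, S. and Watanabe, S. (2020). Asymptotic behavior of free energy when optimal probability distribution is not unique. arXiv:2012.08338.

Nguyen, H. D., Gupta, M., Westerhout, J. and Nguyen, T. (2025). On the large-sample limits of some Bayesian model evaluation statistics. arXiv:2502.03846.

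Pólya, G. (1921). Über eine Aufgabe der Wahrscheinlichkeitsrechnung betreffend die Irrfahrt im Straßennetz. *Math. Ann.*, 84, 149–160.

Spiegelhalter, D. J., Best, N. G., Carlin, B. P. and van der Linde, A. (2002). Bayesian measures of model complexity and fit. *J. R. Stat. Soc. B*, 64, 583–639.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Watanabe, S. (2010). Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. *J. Mach. Learn. Res.*, 11, 3571–3594.

Watanabe, S. (2013). A widely applicable Bayesian information criterion. *J. Mach. Learn. Res.*, 14, 867–897.

Xiao, X. and Rabe-Hesketh, S. (2026). A parameterization-invariant DIC. arXiv:2605.27844.

Yang, Z. and Zhu, T. (2018). Bayesian selection of misspecified models is overconfident and may cause spurious posterior probabilities for phylogenetic trees. *Proc. Natl. Acad. Sci. USA*, 115, 1854–1859.
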